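# Blowfish under Published Counts: What Is Left to Tune?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Blowfish policy lets a curator choose which properties of an individual are secret and declare which counts are already public. We ask how much a private mechanism can still reveal once those counts are fixed. For one published marginal, it is known that the histogram can be released with noise independent of the database size $n$. We show that two marginals can leave essentially nothing to release. If none of their counts exceeds a small constant times $n/\log n$, then under full-domain secrets *any two consistent databases are at most four neighbor steps apart*. Every private mechanism is then matched, up to a factor $e^{4\epsilon}$ in any nonnegative loss, by one that never reads the data. The threshold $n/\log n$ is optimal up to the constant. Weaker secrets do not help. Under the Pufferfish guarantee that Blowfish is meant to provide, a single secret pair that changes a published count forces full-domain protection, up to a factor 2 in $\epsilon$ and two fixed tuples.

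## 1 Introduction

Differential privacy permits useful analysis because its neighbor graph is large. Adjacent databases must produce similar outputs, but two databases can be $n$ steps apart, and a mechanism is free to tell those apart.

He, Machanavajjhala and Ding [11] introduced Blowfish privacy, in which a *policy* reshapes this graph in two ways. A secret graph removes edges, which improves accuracy. Public constraints, such as counts released earlier without noise, delete the inconsistent databases and join those that differ minimally. For several families of constraints, [11] shows that the cost is modest. With one published marginal of $m$ cells, for instance, the histogram has sensitivity $2m$.

We ask what constraints do to the graph as a whole. *After counts are published, how far apart can two databases be, and how much does the secret graph still matter?* The first case not covered by the full-domain bounds of [11] is also the most familiar one: a table whose row totals and column totals are both public.

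Our contributions are as follows.

- We prove that two marginals whose counts are at most $n/(2^{14}\lceil\log_2 n\rceil)$ reduce the diameter of the neighbor graph to at most 4 (Theorem 4.1). This limits every mechanism, on every database and for every task.
- We show that the threshold has the right order. For an $m\times m$ table with equal totals, the collapse occurs at $m=\Theta(\log n)$ (Theorem 4.4).
- We prove a dichotomy for arbitrary secret graphs and count constraints. Either the constraints cost nothing, or weakening the secrets gains at most a factor 2 in $\epsilon$ once two tuples are fixed (Theorem 5.1).
- We check that these effects belong to the intended semantics. The equivalence with Pufferfish conjectured in [11] holds for all count constraints under full-domain secrets. For other secret graphs it needs a correction to the neighbor relation (Theorem 3.1).

**Organization:** Section 2 fixes notation. Section 3 describes neighbors under count constraints and relates them to earlier work. Section 4 treats two marginals, Section 5 treats weaker secrets, and Section 6 concludes.

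## 2 Notation

A database $D\in\mathcal T^n$ gives each individual $i$ a tuple $D_i$ from a finite domain $\mathcal T$. Its histogram is $h(D)$. A set $Q$ of $d$ count constraints consists of a map $a:\mathcal T\to\{0,1\}^d$, recording which predicates a value satisfies, and a vector $b$ of published answers. The *feasible* databases are
$$\mathcal I_Q=\Big\{D:\ \sum_i a(D_i)=b\Big\}.$$

A policy is a triple $P=(\mathcal T,G,\mathcal I_Q)$, where the secret graph $G$ is a simple graph on $\mathcal T$. *Full-domain* secrets correspond to the complete graph. A change of one tuple along an edge of $G$ is a *secret change*.

For a mechanism $M$, write $D\approx_\eta D'$ if, for every output set $O$, the probabilities $\Pr[M(D)\in O]$ and $\Pr[M(D')\in O]$ are within a factor $e^\eta$ of each other. The parameter $\eta$ adds along paths. If $M$ estimates a real query $g$ and $D\approx_\eta D'$, then its mean squared error on one of the two databases is at least
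$$e^{-\eta}\,(g(D)-g(D'))^2/4. \tag{1}$$
This follows by averaging $(o-g(D))^2+(o-g(D'))^2\ge (g(D)-g(D'))^2/2$ over the output $o$ of $M(D)$.

## 3 Neighbors under Count Constraints

### 3.1 Minimal Pairs

**Definition 3.1 (Minimal Pair).** For $D,D'\in\mathcal I_Q$, let $\Delta(D,D')=\{i:D_i\ne D'_i\}$. A set $S\subseteq\Delta(D,D')$ is *balanced* if
$$\sum_{i\in S}\big(a(D'_i)-a(D_i)\big)=0 .$$
The pair is *minimal* if $D\neq D'$ and its only balanced sets are $\emptyset$ and $\Delta(D,D')$. We write $N^*(P)$ for the set of minimal pairs that contain a secret change.

Thus $S$ is balanced exactly when applying only the changes in $S$ keeps the database feasible. We will often use that *the complement of a balanced set is balanced*.

In [11, Definition 4.1], a feasible pair $(D,D')$ belongs to the neighbor relation $N(P)$ if its set $T(D,D')$ of secret changes is nonempty and no feasible $D''$ satisfies either of the following:

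- (a) $\emptyset\neq T(D,D'')\subsetneq T(D,D')$;
- (b) $T(D,D'')=T(D,D')$, and $D''$ arises from $D$ by a proper subset of the changes leading to $D'$.

Nonemptiness in (a) is implicit in [11], since otherwise $D''=D$ would exclude every pair. A mechanism is *$(\epsilon,P)$-Blowfish private* if $D\approx_\epsilon D'$ for all neighbors.

Two facts follow directly. For full-domain secrets, the neighbors are exactly the minimal pairs. For any $G$, a minimal pair with exactly one secret change is a pair of neighbors.

### 3.2 Relation to other definitions

**Pufferfish [14].** Consider an adversary who believes that the tuples are independent, with arbitrary distributions $\pi_1,\dots,\pi_n$, and who then learns $Q$. Call $M$ *$(\epsilon,P)$-Pufferfish private* if, under every such conditioned prior,
$$\Pr[M(D)\in O\mid D_i=x]\le e^\epsilon\Pr[M(D)\in O\mid D_i=y]$$
for all $i$, all $O$, and all edges $xy$ of $G$ for which both conditions have positive probability. He et al. [11, Theorem 4.5] state that this implies Blowfish privacy, and they conjecture the converse.

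**Theorem 3.1.** *Under count constraints, $M$ is $(\epsilon,P)$-Pufferfish private if and only if $D\approx_\epsilon D'$ for all $(D,D')\in N^*(P)$. In particular, Blowfish and Pufferfish privacy coincide for full-domain secrets.*

*Proof.* See Appendix A. ∎

Our impossibility results use only the easy direction, "only if". For other secret graphs, $N^*(P)$ cannot in general be replaced by $N(P)$.

**Example 3.1.** Let $\mathcal T=\{x,y,z\}$ and $n=2$, let $xy$ be the only edge, and publish that $x$ occurs once. The components of $N(P)$ are $\{(x,y),(z,x)\}$ and $\{(y,x),(x,z)\}$. Announcing the component is Blowfish private for every $\epsilon$. Yet it separates $(x,y)$ from $(y,x)$, and this pair lies in $N^*(P)$.

**Other definitions with exact counts.** Kifer and Machanavajjhala [13] define induced neighbors between *tables*. For known row and column totals, they obtain a sensitivity linear in the side of the table. In [14] they show that induced neighbors give a necessary condition for Pufferfish, and a sufficient one for a special class of histogram constraints. Blowfish neighbors also record which individual holds which tuple, and Example 4.1 shows that this makes an exponential difference.

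Subspace differential privacy [8] and semi-differential privacy [3] release accurate tables with exact margins by protecting other comparisons. Our results show that some such departure from the guarantee above is unavoidable.

**Later work on Blowfish.** Haney et al. [10] design mechanisms for secret graphs without count constraints. They compare two secret graphs by routing the edges of one through the other, as we do for neighbor relations in Section 5. Edwards et al. [6] bound information leakage in terms of diameters in the neighbor graph. We determine when constraints make that diameter constant.

**Transportation polytopes.** Encode a database as a 0/1 array indexed by individuals and values. Minimal pairs are then the edges of the convex hull of $\mathcal I_Q$. One marginal with all counts equal to 1 gives the assignment polytope, whose diameter is at most 2 [1]. This does not extend to large counts. With one marginal of $m\geq2$ equal counts, an edge changes at most $m$ tuples, so the diameter is at least $n/m$.

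Two marginals give the integer hull of an axial three-way transportation polytope. For the linear relaxation, a quadratic diameter bound is known [4]. Three-way tables can encode arbitrary integer programs [5], and exponentially long indecomposable moves are known for them [2]. Our Example 4.1 is in that spirit. The additional task in Theorem 4.1 is to build such a move inside an *arbitrary* database and steer it to an arbitrary target.

## 4 Blowfish with Two Marginals

Suppose $Q$ consists of $r\ge2$ marginals on disjoint sets of attributes. After merging attributes, we may write $\mathcal T=A_0\times A_1\times\dots\times A_r$. The histograms of $A_1,\dots,A_r$ are published, and $A_0$, which may be trivial, is unconstrained. Call the values of $A_1$ *rows*, the values of $A_2$ *columns*, and both *lines*. Let $n\ge2$ and $\lambda=\lceil\log_2 n\rceil$.

**Theorem 4.1 (Four Steps).** *Let $w$ be the largest published count of a line. If $n\ge2^{14}\lambda w$, then any two feasible databases are joined by a path of at most four minimal pairs.*

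**Corollary 4.2.** *Under the same hypothesis, let $M$ be $(\epsilon,P)$-Blowfish private for full-domain secrets. Then $D\approx_{4\epsilon}D'$ for all feasible $D,D'$. Hence, for every nonnegative loss $\ell$ and all feasible $D_0$ and $D$,*
$$\mathbb E\,\ell(D,M(D_0))\le e^{4\epsilon}\,\mathbb E\,\ell(D,M(D)).$$

The database $D_0$ can be made up from the published counts, so the mechanism on the left never reads the data. For an $m\times m$ table with equal totals, a cell count ranges from $0$ to $n/m$. By (1), its worst-case root mean squared error is at least $e^{-2\epsilon}n/(2m)$. With only one of the two marginals published, error $O(m/\epsilon)$ is achievable [11, Theorem 8.4].

The proof uses a group of changes that must be made either all together or not at all. We describe this device first.

### 4.1 Ladders

Give a line with published count $c$ a set of $c$ *slots*. A feasible database can be represented by handing each individual one row slot and one column slot, with every slot used once. Conversely, every such assignment satisfies the first two marginals. The *kind* of a line or slot is "row" or "column".

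Let $f_{-1}=0$, $f_0=1$ and $f_i=f_{i-1}+f_{i-2}$.

**Definition 4.1 (Ladder).** A ladder of height $k\ge1$ in $D$ consists of disjoint sets of lines $L_1,\dots,L_k,\Pi$ and disjoint sets of individuals $X_0,\dots,X_k$, with $|X_i|=f_i$, such that:

1. $L_i$ consists of rows for odd $i$ and of columns for even $i$;
2. the member of $X_0$ has both lines in $\Pi$;
3. for $i\ge1$, each member of $X_i$ has one line in $L_i$ and the other in $\Pi$.

We call the sets $L_i$ *rungs* and the lines of $\Pi$ *ports*. Put $X=\bigcup_iX_i$ and $X_{-1}=\emptyset$.

To *fire* the ladder, all members of $X$ give up both their slots. Then, for $1\le i\le k$, the $f_i$ slots vacated in $L_i$ go to the members of $X_{i-1}\cup X_{i-2}$. Consecutive rungs have different kinds, so nobody receives two slots of the same kind.

After firing, every vacant slot is a port slot. The members of $X_k$ hold nothing, so **at least $f_k$ port slots of each kind are vacant**. A *completion* is any feasible database whose slot assignment agrees with the fired one on all rung slots.

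**Lemma 4.3.** *Let $E$ be a completion of a ladder in $D$. If no nonempty subset of $\Delta(D,E)\setminus X$ is balanced, then $(D,E)$ is a minimal pair.*

*Proof.* The individuals who leave $L_i$ are exactly those of $X_i$. Those who enter it are exactly those of $X_{i-1}\cup X_{i-2}$. In particular, $X\subseteq\Delta(D,E)$. A balanced set $S$ preserves the number of tuples in each $L_i$, so
$$|S\cap X_i|=|S\cap X_{i-1}|+|S\cap X_{i-2}|\qquad(1\le i\le k).$$
Thus $|S\cap X_i|=f_i\,|S\cap X_0|$, and $S$ contains all of $X$ or none of it. Therefore $S$ or its complement is a balanced set avoiding $X$, and that set is empty. ∎

**Example 4.1.** In an $m\times m$ table, take one port row and one port column, and make each other line a rung. Let the database consist of just the resulting ladder of height $2m-2$, which has $f_{2m}-1$ members. The cell where the two ports meet holds one tuple before firing and $f_{2m-2}$ tuples in the completion.

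For $m=20$, this gives two neighboring databases of 165,580,140 people in which the same cell has counts 1 and 63,245,986.

We record two facts for the main proof. For $1\le t\le n$, let $k(t)$ be the least $k\ge1$ with $f_k\ge t$. We have $f_{k(t)}\le2t$, $\ \sum_{i=0}^{k}f_i=f_{k+2}-1\le3f_k$, and $f_{2\lambda}\ge2^\lambda\ge n$. Hence:

> **(Size)** A ladder of height $k(t)$ has at most $6t$ members and at most $\lambda$ rungs of each kind.

Adding lines to a group one at a time gives:

> **(Grouping)** Suppose some lines have weights at most $w$ and total weight at least $\sum_j(c_j+w)$. Then they contain disjoint groups, the $j$th of which has weight between $c_j$ and $c_j+w$.

### 4.2 Proof of Theorem 4.1

Fix feasible $D,D'$ and a slot assignment for each. We construct a path $D,E,H,E',D'$. The two outer moves install the same small ladder, on the same individuals, in $E$ and $E'$. The two inner moves use that ladder to rearrange everyone else.

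**Step 1: Reserving lines.** Apply (Grouping) to the rows, weighted by their counts, and choose disjoint sets of rows as follows:

- a rung with at least $f_i$ slots, for each odd $i\le k(w)$;
- ports with at least $6w$ slots in total;
- *spare* rows with at least $14\lambda w$ slots in total.

By (Size), the rungs and ports together have at most $(6w+\lambda w)+7w\le14\lambda w$ slots. All the chosen rows together have at most $s:=29\lambda w$ slots. Since $n\ge s$, there are enough rows. Do the same for the columns, with even $i$. Call all chosen lines *reserved*, and call the rungs and ports among them *inner*.

We now partition the reserved slots into *seats*.

1. Form the pairs of a row slot and a column slot that the members of a ladder of height $k(w)$ must hold. There are enough port slots by (Size).
2. Pair each remaining inner slot with a spare slot of the other kind.
3. Let each remaining spare slot be a seat by itself.

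There are at most $2s$ seats.

**Step 2: Coloring the other lines.** Independently color each unreserved line white, red or blue, with probabilities $\frac12,\frac14,\frac14$. Let $U$ be the set of individuals with no reserved line in either $D$ or $D'$. Then $|U|\ge n-4s\ge n/2$.

Consider the following seven counts:

- for each of $D$ and $D'$, the three numbers of members of $U$ whose row and column are colored (red, blue), (blue, red) and (blue, blue);
- the number of members of $U$ whose lines in both $D$ and $D'$ are all white.

Each count is a sum of $|U|$ indicators of mean at least $1/16$, so its mean $\mu$ is at least $n/32$. Across the two databases, an individual uses at most four lines, and each line is used by at most $2w$ individuals. Each indicator is therefore correlated with at most $8w$ indicators, including itself, and the variance is at most $8w\mu$.

By Chebyshev's inequality, a count falls below $\mu/2$ with probability at most $32w/\mu\le2^{10}w/n\le1/16$. We may thus fix a coloring in which all seven counts are at least
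$$n/64\ \ge\ 256\lambda w\ \ge\ 7s .$$
Assign the seats to distinct all-white individuals, called *guests*. Let $\Phi$ be the set of guests whose seat has two slots.

**Step 3: From $D$ to $E$.** Weight each red line by the number of its tuples in $D$ whose other line is blue. The red lines of each kind have total weight at least $7s\ge6s+\lambda w$, and there is a (blue, blue) tuple. By (Size) and (Grouping), $D$ contains a ladder of height $k(s)$ whose rungs are red and whose ports are the blue lines. No member of this ladder is a guest or holds a reserved slot.

Fire the ladder, which leaves at least $s$ vacant blue slots of each kind. Then make the following reassignments.

1. Every reserved slot is given up by its holder, who takes a vacant blue slot of the same kind.
2. Every guest takes the slots of its seat and gives up its white slots of the corresponding kinds.
3. The ladder members who lack slots take the remaining vacant ones.

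The numbers in the last reassignment match because there are $n$ slots of each kind. Leave the other attributes unchanged. The resulting database $E$ is a completion.

Give reserved lines score 1, blue lines score 2, and all other lines score 0. Every changed individual outside the ladder strictly increases the total score of its two lines. A balanced set preserves the total score, so no nonempty set of these individuals is balanced. By Lemma 4.3, $(D,E)$ is minimal.

**Step 4: From $D'$ to $E'$.** Repeat Step 3 for $D'$, with the same guests and seats. In addition, overwrite the attributes $A_0,A_3,\dots,A_r$ of the members of $\Phi$ with their values in $D$.

For $j\ge3$, this may leave some values of $A_j$ in excess and others in deficit. The members of $\Phi$ alone exceed no published count of $A_j$, since their values come from $D$. We can therefore repair the marginal by moving individuals outside $\Phi$ from excess values to deficit values. Call the resulting completion $E'$.

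Let $S\subseteq\Delta(D',E')$ be balanced and avoid the ladder used in this step. By the score argument, no member of $S$ changes a line, so $S\cap\Phi=\emptyset$. The members of $S$ thus change only through repairs. Every repair of $A_j$ leaves the set of excess values, and no repair enters it. Hence $S$ involves no repair and is empty. By Lemma 4.3, $(D',E')$ is minimal.

**Step 5: A common neighbor of $E$ and $E'$.** The members of $\Phi$ have identical tuples and slots in $E$ and $E'$. They hold all inner slots, and they include a ladder of height $k(w)$ on the inner lines. Let $B$ be the set of all other individuals. As a group, $B$ holds the same slots in $E$ as in $E'$, and none of these slots is inner.

Fire the inner ladder. Number the rows so that its port rows come last. List the row slots of $B$ in order of row number, and append $w$ vacant port row slots. Give each member of $B$ the slot that lies $w$ places after its row slot **in $E$**. No row has more than $w$ slots, so the new row has a strictly larger number.

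Do the same for the columns, but start each member of $B$ from its column slot **in $E'$**. Give the remaining vacant slots to the ladder members who lack them, and copy all other attributes from $E$. Call the result $H$.

The database $H$ is a completion of the inner ladder both in $E$ and in $E'$. Outside that ladder, only members of $B$ change in either move. From $E$ to $H$, each of them increases its row number. From $E'$ to $H$, each increases its column number. So no nonempty subset of $B$ is balanced in either move. By Lemma 4.3, both $(E,H)$ and $(E',H)$ are minimal. ∎

### 4.3 The Threshold

**Theorem 4.4.** *If $Q$ consists of two marginals with $m$ cells each, then a minimal pair differs in at most $5^{4m}$ tuples.*

*Proof.* We follow the argument of [7] for bounding indecomposable integer vectors. It uses the Steinitz lemma [9]: for any norm on $\mathbb R^d$, vectors of norm at most 1 that sum to zero can be ordered so that all partial sums have norm at most $d$.

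Let $d=2m$, and suppose the pair differs in $t$ tuples. The $t$ vectors $a(D'_i)-a(D_i)$ have $\ell_1$ norm at most 4 and sum to zero. Order them so that all partial sums have $\ell_1$ norm at most $4d$. The partial sums of lengths $0,\dots,t-1$ are distinct, because a repetition would give a nonempty proper balanced set. Counting integer points in the $\ell_1$ ball,
$$t\le2^d\binom{5d}{d}\le\big(2\cdot5^5/4^4\big)^d\le25^d=5^{4m}.\qquad∎$$

Now take an $m\times m$ table with all totals equal to $n/m$.

- If $2\le m\le(\log_2n)/20$, then neighbors differ in at most $\sqrt n$ tuples. Two feasible databases can differ in every tuple, so the diameter is at least $\sqrt n$. Laplace noise of scale $2\sqrt n/\epsilon$ releases the whole table privately.
- If $m\ge2^{14}\lambda$, then the diameter is at most 4.

So the hypothesis of Theorem 4.1 cannot be weakened by more than a constant factor.

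## 5 Blowfish with Weaker Secrets

A curator faced with Corollary 4.2 might turn to a sparser secret graph. In this section $Q$ is any set of count constraints.

### 5.1 A Dichotomy

Adapting a term of [11], call an edge $uv$ of $G$ *critical* if $a(u)\neq a(v)$. A connected secret graph has a critical edge unless every published predicate is constant.

**Theorem 5.1.**

1. *If $G$ has no critical edge, then $N^*(P)$ consists of the feasible pairs that differ by a single secret change.*
2. *Suppose $uv$ is critical. Let $(D,D')$ be any minimal pair for which some individuals $p,q$ have $D_p=D'_p=u$ and $D_q=D'_q=v$. Then there is a database $H$ with $(D,H),(H,D')\in N^*(P)$.*

In the first case, every mechanism that is Blowfish private without the constraints remains Pufferfish private with them.

In the second case, let $M$ be $(\epsilon,P)$-Pufferfish private and fix two tuples to be $u$ and $v$. Then $M$ is $2\epsilon$-private for *full-domain* secrets on the other $n-2$ individuals. This holds even if $uv$ is the only edge of $G$, and the factor does not depend on $Q$.

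*Proof.* For part 1, a secret change is balanced by itself, so a minimal pair containing one contains nothing else.

For part 2, put $\Delta=\Delta(D,D')$ and $\gamma=a(v)-a(u)\neq0$. For $S\subseteq\Delta$, put $\sigma(S)=\sum_{i\in S}(a(D'_i)-a(D_i))$. In each case below, $p$ or $q$ makes a secret change in both moves. It therefore suffices to check feasibility and minimality.

*Case 1: some $S\subseteq\Delta$ has $\sigma(S)=\gamma$.* Obtain $H$ from $D$ by applying the changes in $S$ and setting $H_q=u$. Then $H$ is feasible. In either move, a balanced set omitting $q$ is a balanced subset of $S$ or of $\Delta\setminus S$. Both are proper subsets of $\Delta$, so the balanced set is empty. Taking complements shows that both moves are minimal.

Assume from now on that no subset of $\Delta$ has sum $\gamma$. By complementation, none has sum $-\gamma$. Fix $j\in\Delta$, and put $x=D_j$, $y=D'_j$ and $R=\Delta\setminus\{j\}$. Then $\sigma(R)=a(x)-a(y)$, and no nonempty subset of $R$ has sum zero.

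*Case 2: some $S\subseteq R$, possibly empty, has sum $a(x)-a(u)$ or $a(x)-a(v)$.* By symmetry, assume the former. Apply the changes in $S$, and set $H_j=v$ and $H_q=u$. The counts change by
$$(a(x)-a(u))+(a(v)-a(x))-\gamma=0,$$
so $H$ is feasible. In either move, consider a balanced set omitting $j$. It cannot contain $q$, since its other members would form a subset of $R$ with sum $\pm\gamma$. So it lies in $R$ and is empty. Both moves are therefore minimal.

*Case 3: no subset of $R$ has either sum.* Apply the changes in $R$, and set $H_j=u$, $H_p=v$ and $H_q=y$. Then $h(H)=h(D')$, so $H$ is feasible.

Of two complementary balanced sets for $(D,H)$, one contains at most one of $j,p,q$. Let $S$ be its intersection with $R$.

- If it contains $j$, then $\sigma(S)=a(x)-a(u)$.
- If it contains $p$, then $\sigma(S)=-\gamma$.
- If it contains $q$, then $\sigma(S)=a(v)-a(y)$, so $\sigma(R\setminus S)=a(x)-a(v)$.

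All three sums are excluded. The set therefore lies in $R$ and is empty, so $(D,H)$ is minimal.

The move from $H$ to $D'$ consists of the changes $u\to y$, $v\to u$ and $y\to v$. The assumption of this case, applied to $R$ itself, gives $a(y)\notin\{a(u),a(v)\}$. No single change is balanced, and by complementation no two are. So $(H,D')$ is minimal. ∎

The factor 2 is exact whenever the pair $(D,D')$ in part 2 has no secret change. Let $\rho(F)$ be the distance from $D$ to $F$ in $N^*(P)$, truncated at 2. On input $F$, output 1 with probability $c\,e^{\epsilon\rho(F)}$, and output 0 otherwise. For small $c>0$, this mechanism is Pufferfish private by Theorem 3.1. Its probabilities of output 1 on $D'$ and on $D$ have ratio $e^{2\epsilon}$.

### 5.2 Applications

#### 5.2.1 One Count and Distance-threshold Secrets

Let $G$ be the line graph on $\{1,\dots,2c\}$, with $c\ge2$. Without constraints, the ordered mechanism answers each range query with mean squared error at most $4/\epsilon^2$ [11, Theorem 7.1]. The sum of the tuples can be released with error $2/\epsilon^2$. Now publish the number of tuples in $\{1,\dots,c\}$, and assume it is neither $0$ nor $n$. Here the collapse holds for the original relation $N(P)$ as well.

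**Theorem 5.2.** *Let $M$ be $(\epsilon,P)$-Blowfish private for this policy. If feasible $D,D'$ differ only in one tuple, that tuple lies in $\{1,\dots,c\}$, and some other tuple equals $c+1$, then $D\approx_{2\epsilon}D'$.*

*Proof.* Obtain $H$ by moving the differing tuple to $2c$ and the other tuple from $c+1$ to $c$. Both $(D,H)$ and $(H,D')$ are minimal pairs with exactly one secret change, so they lie in $N(P)$. ∎

Fix the tuples in the upper half, with one of them at $c+1$. Then $M$ is $2\epsilon$-differentially private on the lower half, so every lower bound for differentially private range queries applies to it. By (1), the worst-case error for the sum rises from $2/\epsilon^2$ to at least $e^{-2\epsilon}(c-1)^2/4$.

#### 5.2.2 Two Marginals and Arbitrary Secrets

**Corollary 5.3.** *In the setting of Section 4, suppose $n-2\ge2^{14}\lambda w$ and $G$ has a critical edge $uv$. Let $M$ be $(\epsilon,P)$-Pufferfish private. Then $D\approx_{8\epsilon}D'$ for all feasible $D,D'$ that agree on two individuals with values $u$ and $v$.*

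*Proof.* Apply Theorem 4.1 to the other $n-2$ individuals. Replace each of the four steps by two using Theorem 5.1, and apply Theorem 3.1. ∎

For attribute secrets on an $m\times m$ table, [11, Theorem 8.5] gives histogram sensitivity $2m$. The argument behind that bound counts only tuples that move along an edge of $G$, whereas a pair in $N^*(P)$ may contain many other changes.

With Laplace noise of scale $2m/\epsilon$, the log-likelihood ratio between $D$ and $D'$ reaches $\epsilon\|h(D)-h(D')\|_1/(2m)$. Take equal totals and $m=\Theta(\log n)$ large enough for Corollary 5.3. Let $D$ and $D'$ be concentrated on two different cyclic diagonals, apart from $O(1)$ tuples that accommodate $u$ and $v$. Their histograms differ by $\Omega(n)$. The corollary then shows that the Pufferfish parameter of this mechanism is $\Omega(\epsilon n/\log n)$.

## 6 Conclusions

Published counts can remove the trade-offs that a Blowfish policy is designed to offer. One count that separates a secret pair makes the choice of secrets almost irrelevant. Two marginals spread over logarithmically many cells force the whole database to be protected like a group of four people.

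The constant $2^{14}$ is not optimized, so Theorem 4.1 is an asymptotic statement. Example 4.1 shows that the worst-case sensitivity is already prohibitive for a $20\times20$ table. We do not know whether four steps can be reduced to three or two.

A curator who must publish such counts can still protect every secret pair that leaves them unchanged, at no extra cost. Protecting the remaining pairs while keeping accuracy requires a weaker guarantee, such as one against a smaller class of adversaries.

## Appendix A: Proof of Theorem 3.1

**Direction I (necessity).** We use a prior with two values per tuple, in the manner of [14]. Let $(D,D')\in N^*(P)$ have a secret change at $i$, and take $\pi_j$ uniform on $\{D_j,D'_j\}$ for every $j$. By minimality, $D$ and $D'$ are the only feasible databases in the support. Conditioning on tuple $i$ selects one of them, so Pufferfish privacy gives $D\approx_\epsilon D'$.

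**Direction II (sufficiency).** Fix a prior, an individual $i$ and an edge $xy$. Let $\mu_x$ and $\mu_y$ be the laws of the database given $Q$ and given $D_i=x$ or $D_i=y$, respectively. It suffices to couple $\mu_x$ and $\mu_y$ on minimal pairs. Such pairs lie in $N^*(P)$, and averaging their privacy inequalities gives the Pufferfish inequality.

Couplings of this type are weighted versions of the fractional wall-matchings of [12]. We begin with the standard device of exchanging coordinates between two independent samples.

Call a feasible pair $(D,E)$ *admissible* if $D_i=x$ and $E_i=y$. Put two admissible pairs in the same class if their unordered pairs $\{D_j,E_j\}$ agree for every $j$. The weight $\mu_x(D)\mu_y(E)$ is proportional to $\prod_j\pi_j(D_j)\pi_j(E_j)$, which is constant on each class. Hence $\mu_x\times\mu_y$ is a mixture of uniform distributions on classes.

We claim that the uniform distribution on any class has the same two marginals as some distribution on minimal admissible pairs. All pairs in a class have the same difference set $\Delta$, and we use induction on $|\Delta|$.

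Write the class as $\{(D^1,E^1),\dots,(D^t,E^t)\}$, and let $\mathcal B=\prod_j\{D^1_j,E^1_j\}$. Switching every coordinate in $\Delta$ maps feasible members of $\mathcal B$ to feasible members, because the count vectors before and after the switch add up to $2b$. Thus $D^1,\dots,D^t$ list, without repetition, the feasible members of $\mathcal B$ with value $x$ at $i$. Likewise, $E^1,\dots,E^t$ list those with value $y$.

If $t=1$, then $\mathcal B$ has only two feasible members, and the pair is minimal.

If $t\ge2$, the uniform distribution on $\{(D^\alpha,E^\beta):\alpha\ne\beta\}$ has the required marginals. This set consists exactly of the admissible pairs in $\mathcal B\times\mathcal B$ that differ on a proper subset of $\Delta$. It is therefore a union of classes with smaller difference sets, and the induction hypothesis applies to each of them. ∎
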